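\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Semiparametric regression from unlinked samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression under the density ratio model does not require the response and the covariates to be recorded on the same individuals. Suppose that $m$ populations are unknown exponential tilts of an unknown density on a $p$-dimensional box. Each population supplies one sample of covariates and a separate sample of responses. If a scalar response depends on the covariates, then for almost all tilts the tilt parameters are locally identified if and only if $m\ge p+1$. For almost every baseline density they are globally identified when $m\ge p+2$. An explicit estimator of these parameters is root-$n$ consistent and efficient, and it comes with a test of the model. For a nonlinear regression function of smoothness $s$ in $d$ covariates, and well spread tilts, the minimax squared risk is of order $N^{-2s/(2s+d)}+m^{-2m+O(m)}$, where $N$ is the combined size of the covariate samples. Thus $\{s/(2s+d)\}\log N/\log\log N$ populations are, to first order, necessary and sufficient to attain the rate that is optimal for $N$ complete records.
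\end{abstract}

\section{Introduction}

This paper concerns the regression of a response $y$ on covariates $x$ when no individual has been measured on both. The data come from several populations connected by a density ratio model. We show that this connection can replace the missing link between the records. It determines the tilt parameters exactly from a small number of populations, and it determines the regression function up to an error that decreases faster than exponentially in that number.

Section~\ref{sec:form} sets up the model and derives the equations that it imposes on the marginal distributions. Section~\ref{sec:tilts} determines how many populations are needed to solve them, and gives an efficient estimator and a test of fit. Section~\ref{sec:reg} constructs an estimator of $E[y|x]$ and proves that its rate is optimal. All proofs are in the Appendix.

\subsection{Motivation}

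Voulgaraki, Kedem and Graubard (2012) regressed weight on height and age in testicular cancer cases and controls, combining the two groups through a multivariate density ratio model. Their study continued that of Kedem et al.\ (2009), where a contribution of weight to risk emerged when weight was analyzed together with height. Such an analysis appears to require joint records. Often, however, the variables are held by different registries, or are released only as separate tables for each region, period or disease subtype.

For a single population, separate tables say almost nothing about regression. Under the density ratio model the populations share one dependence structure, and each of them displays it under a different weighting. A tilt in weight changes the distribution of height, in a way that is governed by the conditional law of weight given height. The question is whether this effect can be inverted when neither the tilts nor the shared structure is known.

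\subsection{Background and preliminaries}

The parameters of the density ratio model are the slopes in a logistic regression of the population label on $(x,y)$ [Anderson (1972), Prentice and Pyke (1979)]. The model has been used to combine samples for the estimation of distribution functions [Qin and Zhang (1997)], densities [Fokianos (2004)] and regression functions [Voulgaraki, Kedem and Graubard (2012)]. Recent work examines the gain from a large auxiliary sample [Zhang and Chen (2023), Chen (2026)]. These methods use complete records. Maity et al.\ (2023) allow the response to be missing in a tilted target population, but they need complete records from a source population.

Regression without complete records is studied under the names data combination and ecological inference; see Ridder and Moffitt (2007). Goodman (1953) obtains identification by assuming that the conditional law of $y$ given $x$ is the same in all populations. McCartan and Kuriwaki (2025) give a semiparametric theory under a covariate-adjusted assumption of this kind. Without such an assumption one typically obtains bounds [Cross and Manski (2002), Jiang et al.\ (2020)]. A different approach uses one population, a monotone regression function and a known error law [Carpentier and Schl\"uter (2016), Balabdaoui, Doss and Durot (2021)]. Its worst-case rate is logarithmic [Rigollet and Weed (2019)].

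Our assumptions are of another kind. The conditional law of $y$ given $x$ changes between populations by unknown amounts, and neither monotonicity nor an error law is assumed. To our knowledge, neither the identification of the tilts from marginal samples nor the resulting regression rate has been established before.

Several tools are borrowed. Equation (\ref{eq:cross}) below is an instance of the bridge sampling identity [Bennett (1976), Meng and Wong (1996)]. Efficiency under moment restrictions is due to Hansen (1982) and Chamberlain (1987). The meaning of ``almost every baseline'' follows Hunt, Sauer and Yorke (1992). Our use of different polynomial degrees at different resolutions resembles sparse grid methods [Bungartz and Griebel (2004)].

\section{Statistical formulation}\label{sec:form}

Let $t=(x,y)$, where $x\in[-1,1]^d$ and $y\in[-1,1]^r$, and put $p=d+r$. Let $g$ be a positive continuous density on $[-1,1]^p$, with cumulant generating function
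\[
K(\theta)=\log\int e^{\theta\cdot t}g(t)\,dt,\qquad \theta=(a,b)\in\R^d\times\R^r .
\]
The function $K$ is real analytic, and its Hessian is positive definite. There are $m\ge2$ populations, with densities
\begin{equation}\label{eq:model}
g_j(x,y)=\exp(a_j\cdot x+b_j\cdot y-\kappa_j)\,g(x,y),\qquad
\theta_j=(a_j,b_j),\quad \kappa_j=K(\theta_j).
\end{equation}
Write $f_j$ and $h_j$ for the marginal densities of $x$ and $y$ under $g_j$. We observe $n$ draws from each $f_j$ and $n$ draws from each $h_j$, and all $2m$ samples are independent.

Any population can serve as the reference, so the finite-dimensional parameter is
\[
\vartheta=(\theta_j-\theta_1,\ \kappa_j-\kappa_1)_{j=2}^m\in\R^{(m-1)(p+1)}.
\]
A value $\vartheta'$ is \emph{compatible} with given marginals if some baseline probability measure, tilted according to $\vartheta'$, produces them. It is \emph{untied} if the $a_j'$ are distinct and the $b_j'$ are distinct.

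Let $F_j$ and $H_j$ be the cumulant generating functions of $f_j$ and $h_j$. Consider a virtual population with tilt $(a_i,b_j)$. It is reached from population $j$ by tilting $x$ alone, and from population $i$ by tilting $y$ alone. Hence its normalizing constant can be computed from either file:
\[
\kappa_j+F_j(a_i-a_j)=K(a_i,b_j)=\kappa_i+H_i(b_j-b_i).
\]
Every compatible value therefore solves the $m(m-1)$ equations
\begin{equation}\label{eq:cross}
\Psi_{ij}(\vartheta'):=\kappa_j'+F_j(a_i'-a_j')-\kappa_i'-H_i(b_j'-b_i')=0,\qquad i\ne j .
\end{equation}
These equations involve only the marginals. Locally, they are the only restrictions that the model places on them.

\begin{lemma}\label{lem:suff}
Let $\vartheta$ be untied. There is an $\varepsilon>0$ with the following property. Suppose that $\|\vartheta'-\vartheta\|<\varepsilon$, that $f_j',h_j'$ are continuous densities within $\varepsilon$ of $f_j,h_j$ in the supremum norm, and that $\vartheta'$ solves (\ref{eq:cross}) for these densities. Then $\vartheta'$ is compatible with them, through a positive continuous baseline.
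\end{lemma}

To describe the roots of (\ref{eq:cross}), write $\theta_j'=\theta_j+\delta_j$, $\delta_j=(u_j,v_j)$, $\kappa_j'=\kappa_j+w_j$ and $z_j=(\delta_j,w_j)$, with $z_1=0$. For the true marginals,
\begin{equation}\label{eq:shift}
\Psi_{ij}(\vartheta')=K(a_i+u_i-u_j,\,b_j)-K(a_i,\,b_j+v_j-v_i)+w_j-w_i .
\end{equation}
The Jacobian $\Gamma$ of $\Psi$ at $\vartheta$ is thus given by
\begin{equation}\label{eq:jac}
(\Gamma z)_{ij}=\Lambda(a_i,b_j)\cdot(z_i-z_j),\qquad
\Lambda(\theta)=(\nabla K(\theta),-1)\in\R^{p+1}.
\end{equation}

\section{Combined semiparametric estimators of the tilts}\label{sec:tilts}

\subsection{The number of populations}

Under the tilt $(a,b)$, the regression of $y$ on $x$ depends only on $b$. We denote it by $E_b[y|x]$. We call it \emph{nonlinear} if no nonzero linear combination of its coordinates is an affine function of $x$.

\begin{theorem}\label{thm:local}
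Suppose that $E_b[y|x]$ is nonlinear for at least one $b$. Then, for Lebesgue almost every $(\theta_1,\dots,\theta_m)$,
\[
\operatorname{rank}\Gamma=(m-1)\min(m,p+1).
\]
For such tilts the following hold.
\begin{enumerate}
\item[(a)] If $m\ge p+1$, some neighborhood of $\vartheta$ contains no other root of (\ref{eq:cross}), and hence no other compatible value.
\item[(b)] If $m\le p$, the compatible values near $\vartheta$ form a manifold of dimension $(m-1)(p+1-m)\ge1$.
\end{enumerate}
\end{theorem}

For a scalar response, the hypothesis takes a simple form and cannot be weakened.

\begin{proposition}\label{prop:dep}
Let $r=1$. If $x$ and $y$ are dependent under $g$, then $E_b[y|x]$ is nonlinear for some $b$. If they are independent, then $\Gamma$ has a nonzero null vector for every $m$ and all untied tilts.
\end{proposition}

One further population gives global identification for almost every baseline.

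\begin{theorem}\label{thm:global}
Let $m\ge p+2$, fix untied tilts, and fix a positive continuous $g_0$. Let $\mathcal V$ be the space of polynomials of degree less than $2m^2$ in each coordinate of $t$. For Lebesgue almost every $\xi\in\mathcal V$ such that $g_0+\xi>0$, the model with baseline proportional to $g_0+\xi$ has the following property: $\vartheta$ is the only untied root of (\ref{eq:cross}) and the only compatible value.
\end{theorem}

With height in one file and weight in another, $p=2$. Two groups then typically leave a curve of possible adjusted odds ratios. Three groups determine them locally, and four determine them globally.

\begin{remark}
The normal distribution, which lies outside our bounded setting, is an exception. Tilting $N(0,\Sigma)$ only shifts its mean, so no number of marginals reveals the covariance of $x$ and $y$. All of its regressions are linear. It is one of the diagonal exponential families classified by Bar-Lev et al.\ (1994).
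\end{remark}

\subsection{Asymptotic results and goodness of fit}

Let $\hat\Psi$ be (\ref{eq:cross}) with $F_j$ and $H_j$ replaced by the empirical cumulant generating functions. Let $\Omega$ be the asymptotic covariance matrix of $\sqrt n\,\hat\Psi(\vartheta)$. Let $\Theta$ be a compact set of untied values. Ties must be excluded, because $\vartheta'=0$ always solves (\ref{eq:cross}). First minimize $\|\hat\Psi\|$ over $\Theta$, and use the result to form the plug-in estimate $\hat\Omega$. Then let $\hat\vartheta$ minimize
\[
Q(\vartheta')=n\,\hat\Psi(\vartheta')^{\top}\hat\Omega^{-1}\hat\Psi(\vartheta'),\qquad \vartheta'\in\Theta .
\]

\begin{theorem}\label{thm:eff}
Let $m$ be fixed and let $\vartheta$ be untied. Then $\Omega$ is nonsingular.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma$ has full column rank, and that $\vartheta$ is interior to $\Theta$ and is the only root of (\ref{eq:cross}) in $\Theta$. Then, as $n\to\infty$,
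\[
\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{D}N\bigl(0,(\Gamma^\top\Omega^{-1}\Gamma)^{-1}\bigr),
\qquad
Q(\hat\vartheta)\xrightarrow{D}\chi^2_{(m-1)(m-p-1)} .
\]
The limiting covariance is the semiparametric efficiency bound for the unlinked samples.
\item[(b)] If $\Gamma$ does not have full column rank, there is no regular root-$n$ estimator of $\vartheta$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:local} and \ref{thm:global} show that the hypotheses of (a) are typical when $m\ge p+2$. In that case $Q(\hat\vartheta)$ provides a test of the joint model (\ref{eq:model}), although no joint observation is available.

\section{Semiparametric regression}\label{sec:reg}

From now on $r=1$. We take the population of interest as the reference, so that $\theta_1=0$ and $g=g_1$. The target is $R(x)=E_0[y|x]$. Put
\[
M(x,b)=\int e^{by}g(x,y)\,dy,\qquad f(x)=M(x,0),\qquad q(x)=\partial_bM(x,0).
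\]
Then
\begin{equation}\label{eq:key}
R=q/f,\qquad M(x,b_j)=e^{\kappa_j-a_j\cdot x}f_j(x).
\end{equation}
Once the tilts are known, each covariate sample gives the function $M(x,\cdot)$ at one point. The regression is found by differentiating across populations.

Fix positive constants $s,L,B,\nu$ with $\nu\le B$. Let $\mathcal G$ be the class of continuous densities $g$ such that
\begin{enumerate}
\item[(1)] $1/L\le g\le L$;
\item[(2)] for every $y$, the function $g(\cdot,y)$ has H\"older norm of order $s$ at most $L$;
\item[(3)] the $L^2$ distance from $R$ to the affine functions is at least $\nu$.
\end{enumerate}
We assume that some $g_0\in\mathcal G$ satisfies these bounds strictly. Constants $c,C>0$ may depend on $d,s,L,B,\nu,g_0$ and may change from line to line. They never depend on $m$ or $n$.

\subsection{Uniform recovery of the tilts}

The following result holds for every baseline in $\mathcal G$, with no exceptional set. For two collections of marginals, let $\Delta$ be the largest difference between corresponding cumulant generating functions, over all $2m$ marginals and all arguments of norm at most $2B$.

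\begin{theorem}\label{thm:stab}
There are $\varepsilon_0>0$ and $C$ with the following property. Consider two models with $m$ populations each, with baselines $g,g'$ and tilts of norm at most $B$, where $\theta_1=\theta_1'=0$. Suppose that $g\in\mathcal G$, that $1/L\le g'\le L$, and that
\begin{equation}\label{eq:net}
\text{every $\theta$ with $\|\theta\|\le\nu$ is within $\varepsilon_0$ of some $\theta_j$.}
\end{equation}
Then
\[
\max_j\bigl(\|\theta_j'-\theta_j\|+|\kappa_j'-\kappa_j|\bigr)\le C\Delta .
\]
\end{theorem}

Let $\mathcal T_m$ be the set of tilts that satisfy (\ref{eq:net}) and
\begin{equation}\label{eq:sep}
\theta_1=0,\qquad \|\theta_j\|\le B,\qquad |b_i-b_j|\ge\nu/m\quad(i\ne j).
\end{equation}
The last condition says that the populations differ in how they tilt the response.

\subsection{Computing $E[y|x]$ from unlinked samples}

Put $N=mn$ and split each covariate sample into two halves. The estimator has three steps.

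\emph{Step 1.} Use the first halves and the response samples to fit the tilts. Among continuous baselines between $1/L$ and $L$, and tilts satisfying (\ref{eq:sep}), choose a model whose distance $\Delta$ from the empirical marginals is within $1/N$ of the infimum. Keep only its parameters $\hat a_j,\hat b_j,\hat\kappa_j$.

\emph{Step 2.} Let $\Pi_\ell$ be the $L^2$ projection onto piecewise polynomials of degree at most $s$ on the partition of $[-1,1]^d$ into $2^{\ell d}$ equal cubes. Put $D_0=\Pi_0$ and $D_\ell=\Pi_\ell-\Pi_{\ell-1}$. Let $\{e_{\ell\mu}\}_\mu$ be an orthonormal basis of the range of $D_\ell$. Guided by (\ref{eq:key}), define
\[
\hat M_{j\ell}=\sum_\mu e_{\ell\mu}\;\operatorname{ave}_i\bigl\{e^{\hat\kappa_j-\hat a_j\cdot x_{ji}}\,e_{\ell\mu}(x_{ji})\bigr\},
\]
where the average is over the second half of the $j$th covariate sample.

\emph{Step 3.} Differentiate across populations with the following weights.

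\begin{lemma}\label{lem:weights}
There is a constant $C_0$ such that, if $\hat b_1,\dots,\hat b_m\in[-B,B]$ are separated by $\nu/m$ and $2\le k\le m$, then there are weights $\omega_j^{(k)}$ with
\[
\sup_{|y|\le1}\Bigl|\sum_j\omega_j^{(k)}e^{\hat b_jy}-y\Bigr|\le\Bigl(\frac{C_0}{k}\Bigr)^k,
\qquad
m\sum_j\bigl(\omega_j^{(k)}\bigr)^2\le C_0^k .
\]
There are also weights with the same bounds when the function $y$ is replaced by $1$.
\end{lemma}

Choose $J$ with $2^J\asymp N^{1/(2s+d)}$. Let $\bar k_i$ be the least $k\ge2$ such that $(C_0/k)^k\le2^{-i(s+1)}$, and put $k_\ell=\min(m,\bar k_{J-\ell})$. Define
\[
\hat q=\sum_{\ell=0}^J\sum_{j=1}^m\omega_j^{(k_\ell)}\hat M_{j\ell},
\]
and define $\hat f$ in the same way with the second set of weights. Finally, let
\begin{equation}\label{eq:est}
\hat R=\hat q/\max(\hat f,2/L).
\end{equation}

The degree $k_\ell$ is large at coarse resolutions, where the noise is small. It is bounded at the finest resolutions, which dominate the variance. For this reason the differentiation costs no logarithmic factor.

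\subsection{Comparison with regression from complete records}

\begin{theorem}\label{thm:rate}
Fix $\gamma<d/(2s+d)$. Suppose that $m\le N^\gamma$ and that $\mathcal T_m$ is nonempty. Let
\[
\mathcal R(m,N)=\inf_{\tilde R}\ \sup_{g\in\mathcal G,\ (\theta_j)\in\mathcal T_m}E\|\tilde R-R\|_2^2,
\]
where the infimum is over all estimators based on the unlinked samples. Then, with constants that may also depend on $\gamma$,
\[
c\Bigl\{N^{-2s/(2s+d)}+\Bigl(\frac cm\Bigr)^{2m}\Bigr\}
\le\mathcal R(m,N)\le
C\Bigl\{N^{-2s/(2s+d)}+\Bigl(\frac Cm\Bigr)^{2m}\Bigr\}.
\]
The estimator (\ref{eq:est}) attains the upper bound. The lower bound holds even if the tilts are known and fixed at any point of $\mathcal T_m$. Its first term holds even if all records are complete.
\end{theorem}

The first term is the classical rate for $N$ complete records [Stone (1982)]. The second term is the price of the missing link, and it does not decrease with $n$. Put
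\[
m_N=\frac{s}{2s+d}\cdot\frac{\log N}{\log\log N}.
\]
Fix $\varepsilon>0$. If $(1+\varepsilon)m_N\le m\le N^\gamma$, the theorem shows that unlinked samples attain the classical rate. If $m\le(1-\varepsilon)m_N$, no estimator attains it.

\section{Summary}

Under the density ratio model, separate samples of covariates and responses carry information about their joint distribution. The adjusted log odds ratios are typically determined by a number of populations just exceeding the dimension, and they can be estimated efficiently. The regression function is not exactly determined by finitely many populations. Its ambiguity is so small, however, that a sublogarithmic number of populations restores the rate for complete records.

The results have limits. They rest on the exponential form of the tilts, which $Q(\hat\vartheta)$ checks only through finitely many equations, and we have assumed a bounded rectangular support. The constants in Theorem~\ref{thm:stab} come from a compactness argument and are not explicit. The minimizations are nonconvex, and we have not studied their computation or their behavior in small samples. We have also not determined whether $m=p+1$ typically gives global identification.

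\appendix
\section*{Appendix}

\subsection*{A.1. Proof of Lemma \ref{lem:suff}}

Take population 1 as the reference, so that $\theta_1=\theta_1'=0$ and $\kappa_1=\kappa_1'=0$. Define
\[
U_j(x)=e^{\kappa_j'-a_j'\cdot x}f_j'(x)-\int e^{b_j'\cdot y}g\,dy,\qquad
V_i(y)=e^{\kappa_i'-b_i'\cdot y}h_i'(y)-\int e^{a_i'\cdot x}g\,dx .
\]
These functions are uniformly $O(\varepsilon)$. We have
\[
\int U_j\,e^{a_i'\cdot x}\,dx=\int V_i\,e^{b_j'\cdot y}\,dy=:W_{ij}.
\]
For $i\ne j$ this is (\ref{eq:cross}), and for $i=j$ it holds because $f_j'$ and $h_j'$ integrate to one.

Distinct exponentials are linearly independent. Hence there are continuous $\psi_i(x)$ and $\chi_j(y)$, bounded uniformly for $\vartheta'$ near $\vartheta$, with
\[
\int\psi_i\,e^{a_k'\cdot x}\,dx=1\{i=k\},\qquad \int\chi_j\,e^{b_k'\cdot y}\,dy=1\{j=k\}.
\]
Put
\[
g'=g+\sum_jU_j\chi_j+\sum_i\psi_iV_i-\sum_{i,j}W_{ij}\psi_i\chi_j .
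\]
For small $\varepsilon$ this function is positive. Integration gives
\[
\int e^{b_j'\cdot y}g'\,dy=e^{\kappa_j'-a_j'\cdot x}f_j'(x),\qquad
\int e^{a_i'\cdot x}g'\,dx=e^{\kappa_i'-b_i'\cdot y}h_i'(y).
\]
So $g'$ is a density, and its tilts have the required marginals. \qed

\subsection*{A.2. Proof of Theorem \ref{thm:local}}

We first record a fact that is also used later.
\begin{equation}\label{eq:span}
\parbox{0.8\textwidth}{If $E_b[y|x]$ is nonlinear, then the vectors $\Lambda(a,b)$, with $a$ in any nonempty open set, span $\R^{p+1}$.}
\end{equation}
Indeed, suppose that $(\eta,w)$ is orthogonal to all of them. By analyticity,
\[
\int(\eta\cdot t-w)\,e^{a\cdot x+b\cdot y}g(t)\,dt=0\qquad\text{for every }a .
\]
Uniqueness of Laplace transforms gives $\eta_x\cdot x+\eta_y\cdot E_b[y|x]=w$. Nonlinearity forces $\eta_y=0$, and then $\eta_x=0$ and $w=0$.

Formula (\ref{eq:jac}) defines $\Gamma$ for all tilts, including tied ones. Give every population the same $b$, chosen so that $E_b[y|x]$ is nonlinear. By (\ref{eq:span}), we can choose $a_1,\dots,a_m$ so that the vectors $\Lambda_i=\Lambda(a_i,b)$ span a space of dimension $\min(m,p+1)$. Now $\Gamma z=0$ says that $\Lambda_i\cdot z_j$ does not depend on $j$, for each $i$. Since $z_1=0$, this means that every $z_j$ is orthogonal to every $\Lambda_i$. Hence the rank at this configuration is $(m-1)\min(m,p+1)$.

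This is the largest rank that a matrix of the size of $\Gamma$ can have. The minors of $\Gamma$ are analytic in the tilts, so the same rank holds almost everywhere. Almost all tilts are also untied.

If $m\ge p+1$, the derivative of $\Psi$ is injective, which gives (a). If $m\le p$, it is surjective, so the roots near $\vartheta$ form a manifold of the stated dimension. By Lemma~\ref{lem:suff}, these roots are compatible. \qed

\subsection*{A.3. Proof of Proposition \ref{prop:dep}}

Suppose that $E_b[y|x]=\partial_bM(x,b)/M(x,b)$ is affine in $x$ for every real $b$. Each $M(x,\cdot)$ is entire and of exponential type. The affine relations therefore extend to the meromorphic functions $\partial_bM/M$.

The residue of $\partial_bM/M$ at a fixed complex point is the order of the zero of $M(x,\cdot)$ there. It is an integer-valued affine function of $x$, so it is constant. Thus all the functions $M(x,\cdot)$ have the same zeros. Hadamard's factorization theorem gives $M(x,b)=e^{\alpha+\beta b}M(x',b)$, with real $\alpha,\beta$ depending on $x,x'$. So $g(x,\cdot)$ is a multiple of a translate of $g(x',\cdot)$. Both have support $[-1,1]$, hence $\beta=0$, and $x$ and $y$ are independent.

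Conversely, suppose that $K(a,b)=K_1(a)+K_2(b)$. Fix a nonzero $\eta\in\R^d$ and put $A_j=\eta\cdot\nabla K_1(a_j)$ and $B_j=K_2'(b_j)$. For $z_j=(B_j\eta,\,A_j,\,A_jB_j)$,
\[
\Lambda(a_i,b_j)\cdot(z_i-z_j)=A_i(B_i-B_j)+B_j(A_i-A_j)-(A_iB_i-A_jB_j)=0 .
\]
The $B_j$ are distinct, so $(z_j-z_1)_j$ is a nonzero null vector of $\Gamma$. \qed

\subsection*{A.4. Proof of Theorem \ref{thm:global}}

Let $K=K_\xi$ be the logarithm of the Laplace transform of $g_0+\xi$. Normalization of the baseline cancels in (\ref{eq:shift}).

\emph{Interpolation.} A nontrivial combination of $k$ distinct real exponentials in one variable has fewer than $k$ sign changes. It therefore cannot be orthogonal on $[-1,1]$ to all polynomials of degree less than $k$. Taking tensor products, we see that the Laplace transform of $\xi\in\mathcal V$ can take arbitrary values at any $2m^2$ distinct points. Hence the values of $K_\xi$ at such points can be varied freely to first order.

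\emph{Ties.} If a compatible value has $a_i'=a_j'$, then $\log(h_i/h_j)$ is affine. Evaluate this relation at three equally spaced points $y$ on a line. We obtain a nontrivial polynomial relation among the six values of
\[
\int e^{a_i\cdot x}(g_0+\xi)\,dx\quad\text{and}\quad\int e^{a_j\cdot x}(g_0+\xi)\,dx .
\]
These six values form a surjective affine function of $\xi$, again by taking tensor products. So the relation holds only on a null set of $\xi$. The same argument excludes $b_i'=b_j'$. It remains to treat untied roots.

\emph{A graph attached to a root.} Let $(\delta,w)$ describe an untied root different from $\vartheta$. Then $\delta\ne0$, since $\delta=0$ forces $w=0$ in (\ref{eq:shift}). Write the equations as
\[
K(P_{ij})-K(P^*_{ij})+w_j-w_i=0,\qquad
P_{ij}=(a_i+u_i-u_j,\,b_j),\quad P^*_{ij}=(a_i,\,b_j+v_j-v_i).
\]
The points $P_{ij}$ are distinct, because the $b_j$ are distinct and the $a_i'$ are distinct. Likewise the points $P^*_{ij}$ are distinct. The directed edges $P^*_{ij}\to P_{ij}$ therefore form disjoint paths and cycles. The edge $(i,j)$ is a loop exactly when $\delta_i=\delta_j$, and we count loops as cycles.

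If $(i,j)$ lies on a cycle, then $P_{ij}$ equals some $P^*_{kl}$, and $P^*_{ij}$ equals some $P_{k'l'}$. Hence $u_i-u_j=a_k-a_i$ and $v_j-v_i=b_{l'}-b_j$. In particular, $\delta_i-\delta_j$ belongs to a fixed finite set.

Join populations $i$ and $j$ whenever $(i,j)$ lies on a cycle, and let $k$ be the number of resulting components. Then $(\delta,w)$ belongs to one of finitely many affine spaces $\mathcal A$, not depending on $\xi$, with
\[
\dim\mathcal A=(k-1)p+m-1 .
\]

\emph{Counting equations.} Let $\rho$ be the rank of the derivative of the equations with respect to $(\xi,w)$ at the root. By the interpolation property, $\rho$ is the rank of the vectors
\[
(\mathbf 1_{P_{ij}}-\mathbf 1_{P^*_{ij}},\ \mathbf 1_j-\mathbf 1_i),\qquad i\ne j,
\]
where $\mathbf 1$ denotes a coordinate vector. We show that $\rho>\dim\mathcal A$.

Suppose that $k\ge2$. At least $(k-1)m$ ordered pairs join different components, and their edges lie on paths. The first parts of these vectors are linearly independent and vanish at all vertices of cycles. The edges on cycles have rank at least $m-k$, as their second parts show. Thus
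\[
\rho-\dim\mathcal A\ge(k-1)m+(m-k)-(k-1)p-(m-1)=(k-1)(m-p-1)>0 .
\]

Suppose that $k=1$, and let the $\delta_j$ take $k'\ge2$ distinct values. The loops have zero first parts and rank $m-k'$. There are at least $(k'-1)m$ other edges. Their first parts have rank at least half their number, since a cycle of length $\ell\ge2$ has rank $\ell-1$. As $m\ge4$,
\[
\rho\ge m-k'+(k'-1)m/2\ge m>\dim\mathcal A .
\]

By the implicit function theorem, the solutions in $\mathcal V\times\mathcal A$ near the given one lie in a manifold of dimension less than $\dim\mathcal V$. Its projection to $\mathcal V$ is a null set. Countably many such neighborhoods cover all the solutions under consideration. \qed

\subsection*{A.5. Proof of Theorem \ref{thm:eff}}

Denote the $2m$ marginal laws by $G_k$ and their empirical versions by $\hat G_k$. The delta method gives
\[
\hat\Psi(\vartheta)=\sum_k\int\phi_k\,d\hat G_k+O_P(1/n),\qquad
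\Omega=\sum_k\int\phi_k\phi_k^\top\,dG_k,
\]
where the $\phi_k$ are bounded, continuous and centered. For the $j$th covariate sample,
\[
\lambda\cdot\phi_k(x)=\sum_{i\ne j}\lambda_{ij}\bigl\{e^{(a_i-a_j)\cdot x-F_j(a_i-a_j)}-1\bigr\}.
\]
This vanishes only if all the $\lambda_{ij}$ with that $j$ are zero. Hence $\Omega$ is nonsingular.

The function $\hat\Psi$ and its derivative converge uniformly on $\Theta$. Under the hypotheses of (a), both minimizers and $\hat\Omega$ are therefore consistent. The first-order condition yields
\[
\hat\vartheta-\vartheta=-(\Gamma^\top\Omega^{-1}\Gamma)^{-1}\Gamma^\top\Omega^{-1}\hat\Psi(\vartheta)+o_P(n^{-1/2}).
\]
This gives the normal limit. It also shows that $Q(\hat\vartheta)$ is asymptotically the squared norm of a standard normal vector projected onto the orthogonal complement of the range of $\Omega^{-1/2}\Gamma$. That complement has dimension $(m-1)(m-p-1)$.

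For the lower bound, perturb the marginals to $(1+\lambda\cdot\phi_k)\,dG_k$. At $\lambda=0$, the derivative of $\Psi(\vartheta)$ with respect to $\lambda$ is $\Omega$. By the implicit function theorem, there is a smooth function
\[
\lambda(\vartheta')=-\Omega^{-1}\Gamma(\vartheta'-\vartheta)+O(\|\vartheta'-\vartheta\|^2)
\]
such that $\vartheta'$ solves (\ref{eq:cross}) for the perturbed marginals. By Lemma~\ref{lem:suff}, these marginals arise from model (\ref{eq:model}) with parameter $\vartheta'$.

We have constructed a smooth submodel whose Fisher information, for one observation from each sample, is $\Gamma^\top\Omega^{-1}\Gamma$. The convolution theorem [van der Vaart (1998), Chapter 8] completes (a).

If $\Gamma z=0$ with $z\ne0$, then $\lambda(\vartheta+z/\sqrt n)=O(1/n)$. The laws of the data at $\vartheta$ and at $\vartheta+z/\sqrt n$ then have total variation distance tending to zero. This excludes regular estimation and proves (b). \qed

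\subsection*{A.6. Proof of Theorem \ref{thm:stab}}

We first treat a continuum of populations.

\begin{lemma}\label{lem:cont}
Let $g,\tilde g$ be measurable densities between $1/L$ and $L$, and suppose that $E_0[y|x]$ is nonlinear under $g$. Suppose that, for each $\theta$ near $0$, some tilt $\tau(\theta)$ of $\tilde g$ has the same two marginals as the tilt $\theta$ of $g$. If $\tau(0)=0$, then $\tilde g=g$ almost everywhere.
\end{lemma}

\begin{proof}
Let $\tilde K$ be the cumulant generating function of $\tilde g$. Equality of means gives $\nabla K(\theta)=\nabla\tilde K(\tau(\theta))$. So $\tau$ is smooth, and
\begin{equation}\label{eq:hess}
\nabla^2K(\theta)=\nabla^2\tilde K(\tau(\theta))\,D\tau(\theta).
\end{equation}
The score of the marginal density of $x$ with respect to the tilt is $S(x)=E[t|x]-E[t]$. Let $\tilde S$ be the corresponding score in the second model. Differentiating the equality of the marginals gives $S=D\tau^\top\tilde S$.

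For $\theta$ near $0$, the coordinates of $S$ are linearly independent functions, by nonlinearity and continuity. Hence so are those of $\tilde S$. The first $d$ coordinates of both $S$ and $\tilde S$ equal $x-E[x]$. It follows that $D\tau\,(u,0)=(u,0)$ for every $u\in\R^d$.

By (\ref{eq:hess}), the two covariance matrices have the same first $d$ columns. By symmetry they can differ only in the variance of $y$, and this also agrees. So $D\tau=I$ and $\tau(\theta)=\theta$. Then $\nabla K=\nabla\tilde K$ near $0$, which gives $\tilde g=g$.
\end{proof}

Suppose that the theorem is false. Then there is a sequence of pairs of models for which (\ref{eq:net}) holds with $\varepsilon_0\to0$, while
\[
Z:=\max_j\|z_j\|>0,\qquad \Delta/Z\to0 .
\]
We suppress the index of the sequence and pass to subsequences freely. Since $Z$ is bounded, $\Delta\to0$.

\emph{First, $Z\to0$.} The two baselines converge weak-$*$ in $L^\infty$. Their cumulant generating functions converge locally uniformly, with all derivatives. The functions $f$ and $q$ of the first model are equicontinuous, so its limit still satisfies condition (3).

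Each $\theta$ with $\|\theta\|\le\nu$ is a limit of tilts $\theta_j$. The corresponding $\theta_j'$ have a limit point, and the marginals of the two limiting tilted laws agree because $\Delta\to0$. For $\theta=0$ we can use $j=1$. By Lemma~\ref{lem:cont}, the two limiting baselines coincide. From now on, $K$ and $\Lambda$ refer to this common limit.

For any choice of indices $j$ along the sequence, joint limit points $(\theta,\theta')$ of $(\theta_j,\theta_j')$ satisfy $\nabla K(\theta)=\nabla K(\theta')$. Hence $\theta=\theta'$, and also $\kappa_j'-\kappa_j\to0$. Therefore $Z\to0$.

\emph{Linearization.} The second model solves (\ref{eq:cross}) for its own marginals. It thus solves the equations for the marginals of the first model up to an error $2\Delta$. Put $\zeta_j=z_j/Z$. Taylor expansion of (\ref{eq:shift}) gives
\begin{equation}\label{eq:lin}
\max_{i,j}\bigl|\Lambda(a_i,b_j)\cdot(\zeta_i-\zeta_j)\bigr|\le 2\Delta/Z+CZ+o(1)\to0 .
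\end{equation}

By (\ref{eq:span}), choose $\alpha_1,\dots,\alpha_{p+1}$ of norm less than $\nu$ such that the $\Lambda(\alpha_k,0)$ form a basis. Choose indices $i_k$ with $\theta_{i_k}\to(\alpha_k,0)$. Applying (\ref{eq:lin}) to the pairs $(i_k,1)$ gives $\Lambda(\alpha_k,0)\cdot\zeta_{i_k}\to0$. Applying it to the pairs $(i_k,i_l)$ then gives $\zeta_{i_l}\to0$ for each $l$.

The vectors $\Lambda(\alpha_k,\beta)$ remain a basis for all sufficiently small $\beta$. The pairs $(i_k,j)$ therefore show that $\zeta_j\to0$ whenever $b_j$ tends to such a $\beta$.

Finally, choose $i$ with $\|\zeta_i\|=1$, and let $\theta_i\to(a,b)$ and $\zeta_i\to(\eta,w)$. For any sufficiently small $(\alpha,\beta)$, choose $j$ with $\theta_j\to(\alpha,\beta)$. Then $\zeta_j\to0$, and the pairs $(j,i)$ and $(i,j)$ give
\[
\eta\cdot\nabla K(\alpha,b)=w,\qquad \eta\cdot\nabla K(a,\beta)=w .
\]
By analyticity these identities hold for all $\alpha$ and $\beta$. Differentiating them at $\alpha=a$ and $\beta=b$ gives $\nabla^2K(a,b)\,\eta=0$. Hence $\eta=0$ and $w=0$, which contradicts $\|(\eta,w)\|=1$. \qed

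\subsection*{A.7. Proof of Lemma \ref{lem:weights}}

Sort the nodes and put $\rho=\lfloor m/k\rfloor\ge m/(2k)$. Form $\rho$ disjoint groups of $k$ nodes, with ranks $i,i+\rho,\dots,i+(k-1)\rho$ for $i=1,\dots,\rho$. Within a group, the gaps are at least $\nu/(2k)$. The denominator of the $l$th Lagrange polynomial of a group is therefore at least
\[
\{\nu/(2k)\}^{k-1}(l-1)!\,(k-l)!\ge c^k
\]
in absolute value. Its numerator is at most $(B+1)^{k-1}$ on the complex unit disk. By Cauchy's estimate, the value and the derivative of the polynomial at $0$ are bounded by $C^k$.

Let $\omega_j^{(k)}$ be the derivative at $0$ of the Lagrange polynomial of node $j$, divided by $\rho$. Give unused nodes weight zero. Then
\[
\sum_j|\omega_j^{(k)}|\le kC^k,\qquad \sum_j(\omega_j^{(k)})^2\le 2k^2C^{2k}/m,
\]
and $\sum_j\omega_j^{(k)}P(\hat b_j)=P'(0)$ for every polynomial $P$ of degree less than $k$. Apply this identity to the Taylor polynomial of $b\mapsto e^{by}$, whose remainder on $[-B,B]$ is at most $e^BB^k/k!$. This proves the first assertion. For the second, use the values of the Lagrange polynomials at $0$ in place of their derivatives. \qed

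\subsection*{A.8. Proof of Theorem \ref{thm:rate}}

\emph{The fitted tilts.} Let $\hat\Delta$ be the distance between the true marginals and the empirical marginals used in Step 1. Expand an empirical Laplace transform in its power series. The error of each empirical moment has $L^k$ norm at most $C_kn^{-1/2}$, for every $k\ge2$, and the coefficients are summable. The transforms are also bounded away from zero. Hence
\[
E\hat\Delta^2\le C_k\,m^{2/k}/n .
\]
The true model is a candidate in Step 1, so the fitted model is within $2\hat\Delta+1/N$ of it. Let $Z$ be the largest error in the fitted parameters. Theorem~\ref{thm:stab} gives, for every $\varepsilon>0$,
\begin{equation}\label{eq:Z}
EZ^2\le C_\varepsilon N^{\gamma-1+\varepsilon}.
\end{equation}

\emph{Upper bound.} Condition on the data used in Step 1. By (\ref{eq:key}), the mean of $\hat M_{j\ell}$ is
\[
D_\ell\bigl(e^{\hat\kappa_j-\hat a_j\cdot x}f_j\bigr)=D_\ell\{M(\cdot,\hat b_j)+E_j\},\qquad \|E_j\|_\infty\le CZ .
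\]
Its total variance in $L^2$ is at most $C2^{\ell d}/n$. The estimators for different $j$ are conditionally independent.

Piecewise Taylor approximation gives $\|D_\ell\,g(\cdot,y)\|_2\le C2^{-\ell s}$, uniformly in $y$, and $\|q-\Pi_Jq\|_2\le C2^{-Js}$. Moreover,
\[
\sum_j\omega_j^{(k)}M(x,\hat b_j)-q(x)=\int\Bigl(\sum_j\omega_j^{(k)}e^{\hat b_jy}-y\Bigr)g(x,y)\,dy .
\]
Lemma~\ref{lem:weights} also gives $(\sum_j|\omega_j^{(k)}|)^2\le C_0^k$. The ranges of the $D_\ell$ are orthogonal, so the conditional mean of $\|\hat q-q\|_2^2$ is at most
\[
C2^{-2Js}+C\sum_{\ell=0}^J\Bigl\{2^{-2\ell s}\Bigl(\frac{C_0}{k_\ell}\Bigr)^{2k_\ell}
+C_0^{k_\ell}\Bigl(\frac{2^{\ell d}}{N}+Z^2\Bigr)\Bigr\}.
\]
By the choice of $k_\ell$, the first terms in the sum total at most
\[
\sum_{\ell=0}^J2^{-2\ell s}\bigl\{2^{-2(J-\ell)(s+1)}+(C_0/m)^{2m}\bigr\}
\le C\bigl\{2^{-2Js}+(C_0/m)^{2m}\bigr\}.
\]
Since $\bar k_i=o(i)$, we have $C_0^{k_\ell}\le C_\varepsilon2^{\varepsilon(J-\ell)}$ for every $\varepsilon>0$. For $\varepsilon<d$, the remaining terms total at most
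\[
C_\varepsilon\bigl(2^{Jd}/N+2^{\varepsilon J}Z^2\bigr).
\]
Now use (\ref{eq:Z}) and the inequality $\gamma-1<-2s/(2s+d)$, with $\varepsilon$ small. This bounds $E\|\hat q-q\|_2^2$ as required. The same argument applies to $\hat f$. Since $f\ge2/L$ and $|R|\le1$,
\[
|\hat R-R|\le(L/2)\bigl(|\hat q-q|+|\hat f-f|\bigr),
\]
which proves the upper bound.

\emph{Lower bound, first term.} Fix the tilts. Let $\sigma\asymp N^{-1/(2s+d)}$. Take of the order of $\sigma^{-d}$ smooth bumps $\psi_k(x)=\psi\{(x-x_k)/\sigma\}$ with disjoint supports, and consider
\[
g_0(x,y)+\varepsilon\sigma^s\,y\sum_k\iota_k\psi_k(x),\qquad \iota_k\in\{0,1\}.
\]
For a small fixed $\varepsilon$, these densities belong to $\mathcal G$ and share the marginal $f$.

Changing one $\iota_k$ changes $R$ on the support of $\psi_k$, by at least $c\varepsilon^2\sigma^{2s+d}$ in squared norm. It changes each joint law $g_j$, and hence each marginal, by at most $C\varepsilon^2\sigma^{2s+d}$ in squared Hellinger distance. There are $2N$ observations. Assouad's lemma [Tsybakov (2009), Section 2.7.2] gives the lower bound $c\sigma^{2s}$, whether or not the records are complete.

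\emph{Lower bound, second term.} Let $\varphi(y)=(1-y^2)^m$ and
\[
\chi=\prod_{j=1}^m\Bigl(\frac{d}{dy}+b_j\Bigr)\varphi .
\]
The derivatives of $\varphi$ of order less than $m$ vanish at $\pm1$. Integration by parts therefore gives
\[
\int e^{by}\chi(y)\,dy=\prod_{j=1}^m(b_j-b)\int e^{by}\varphi(y)\,dy .
\]
Thus $\chi$ is orthogonal to every $e^{b_jy}$, including the constant function, as $b_1=0$. Differentiating at $b=0$ and using the separation in (\ref{eq:sep}), we obtain
\[
\Bigl|\int y\chi\,dy\Bigr|=\prod_{j\ge2}|b_j|\int\varphi\,dy
\ge\Bigl(\frac{\nu}{2m}\Bigr)^{m-1}(m-1)!\int\varphi\,dy\ge c^m .
\]
Cauchy's estimate gives $\|\varphi^{(k)}\|_\infty\le k!\,5^m$, so that $\|\chi\|_\infty\le(Cm)^m$.

Next take $m+1$ smooth bumps in $x$ with disjoint supports and width of order $m^{-1/d}$. Some nontrivial combination $\psi$ of them is orthogonal to all $m$ functions $e^{a_j\cdot x}$. Scale it to have H\"older norm one. Then $\|\psi\|_2\ge cm^{-s/d-1/2}$.

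For a small fixed $\varepsilon$, the density
\[
g^*=g_0+\varepsilon\,\psi(x)\chi(y)/\|\chi\|_\infty
\]
belongs to $\mathcal G$. By the two orthogonality relations, the baselines $g_0$ and $g^*$ give exactly the same $2m$ marginals. Their regression functions differ by
\[
\frac{\varepsilon\,\psi(x)\int y\chi\,dy}{\|\chi\|_\infty\,f(x)},
\]
whose $L^2$ norm is at least $(c/m)^m$. The data have the same law under both baselines. Every estimator therefore has risk at least $\frac14(c/m)^{2m}$ under one of them. Averaging the two lower bounds completes the proof. \qed

\end{document}
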